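# RESONANCE AND WORST-CASE GMRES BOUNDS FOR A BLOCK-CIRCULANT PRECONDITIONER IN OPTIMAL CONTROL OF WAVE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Liu proposed a parallel-in-time block-circulant preconditioner for optimal control of wave equations and mostly observed five GMRES iterations in their unconstrained tests. They left open tight eigenvalue bounds and the cause of slow convergence for nonsmooth data. We compute the preconditioned spectrum in closed form. In exact arithmetic, five iterations suffice whenever the data contain a single spatial mode, as in those tests. For general data, resonant modes can make GMRES stagnate.

Our asymptotic results concern final time $2$, central differences on a box, a large number $N$ of subintervals in time and in each spatial direction, a regularization parameter $\gamma\le1$, and a fixed tolerance. On the unit square the spectral radius has exact order $1+\sqrt\gamma N$. On the unit interval and square, with $\gamma$ fixed, the worst-case iteration count grows faster than $\sqrt N$. In dimension $d=2,3$ and for $\gamma\ge N^{-2}\log^3N$, this count has exact order
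$$\min\{\sqrt\gamma\,N\log N,\ \sqrt{N^d\log N}\}$$
for all but an arbitrarily small fraction of the boxes with sides in $[2^{-1/2},1]$. For fixed $\gamma$, this eventually exceeds the number of time steps.

**Key words.** optimal control, wave equation, circulant preconditioner, parallel-in-time (PinT), GMRES, resonance, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65Y05

## 1. Introduction

Diagonalization in time [12] and block-circulant preconditioning [14] reduce all-at-once systems to independent spatial problems. The resulting parallel-in-time (PinT) solvers are useful only if the outer iteration is short. In this paper we determine how long that iteration can be for the preconditioner of Wu and Liu [18].

Consider the control problem
$$\min_{y,u}\ \tfrac12\|y-y_d\|^2_{L^2(\Omega\times(0,T))}+\tfrac\gamma2\|u\|^2_{L^2(\Omega\times(0,T))}\quad\text{subject to}\quad y_{tt}-\Delta y=f+u,\tag{1.1}$$
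with given initial values and zero Dirichlet boundary values. Wu and Liu discretize its optimality system by the implicit leap-frog scheme of [8], with step $\tau=T/N$. They replace the Toeplitz matrices in time by Strang circulants and diagonalize the result unitarily. Their experiments suggest convergence nearly independent of the mesh and of $\gamma$, a goal discussed in [10]. Their eigenvalue estimate concerns a slightly modified preconditioner and is uniform for $\gamma=O(\tau^4)$. They ask for tight bounds [18, section 3.2] and for an explanation of the deterioration with nonsmooth data [18, section 6].

For the uncontrolled wave equation, poor performance of the Strang circulant was observed numerically in [4, 5]. Liu and Wu [11] computed the eigenvalues for block $\alpha$-circulant preconditioning of that equation. Their formula with $\alpha=1$ is the limit $\gamma\to\infty$ of ours. A general convergence theory for small $\alpha$ is given in [9] for block triangular systems, which excludes the optimality system of (1.1). For parabolic control, Bouillon, Samaey, and Meerbergen [1] found exact eigenvalues by a low-rank reduction, an approach that we follow. For (1.1), Hon, Dong, and Serra-Capizzano [6] proved clustering results for related MINRES preconditioners, with a number of outliers that depends on the spatial mesh. We know of no earlier lower bound on the iteration count for the preconditioner of [18].

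We first show that each spatial mode contributes at most four eigenvalues different from one, and we compute them. The remaining results below assume $T=2$, central differences with $N$ subintervals per direction, $\gamma\le1$, large $N$, exact arithmetic, and a fixed tolerance.

- On the unit square and cube, the spectral radius has order $1+\sqrt\gamma/\tau$. Uniform eigenvalue bounds therefore hold for $\gamma=O(\tau^2)$ and no further (Theorems 2.2 and 4.1).
- For fixed $\gamma$, on the domains and meshes tested in [18], some right-hand side makes GMRES stagnate for more than $\sqrt N$ steps (Theorems 4.1 and 4.2).
- For $d=2,3$ and $\gamma\ge N^{-2}\log^3N$, the worst-case count on most boxes has order $\min\{\sqrt\gamma N\log N,\sqrt{N^d\log N}\}$. The upper and lower bounds agree up to a constant factor (Theorem 4.3).

Eigenvalues alone do not determine GMRES convergence, so our proofs bound the Euclidean residual itself.

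Section 2 computes the spectrum. Section 3 gives an upper bound for GMRES and a criterion for stagnation, and section 4 applies them to the discrete Laplacian. Section 5 revisits the experiments of [18], and section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $e_k$ is the $k$th unit vector. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and $u\asymp v$ means $cv\le u\le Cv$.

## 2. The PinT preconditioner and its eigenvalues

Let $N\ge4$, and let the spatial matrix $-\Delta_h$ be real symmetric positive definite. Let $Z$ be the $N\times N$ lower shift matrix, and put
$$B_1=(I-Z)^2,\quad B_2=I+Z^2,\quad \hat I=I-\tfrac12e_1e_1^{\mathsf T},\quad \check I=I-\tfrac12e_Ne_N^{\mathsf T}.$$
The matrix of the scaled optimality system [18, (2.3)] is
$$\mathcal M=\begin{bmatrix}B_1&-\frac{\tau^2}{\sqrt\gamma}\hat I\\ \frac{\tau^2}{\sqrt\gamma}\check I&B_1^{\mathsf T}\end{bmatrix}\otimes I_x-\frac{\tau^2}2\begin{bmatrix}B_2&\\&B_2^{\mathsf T}\end{bmatrix}\otimes\Delta_h,$$
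where $I_x$ is the spatial identity. The preconditioner $\mathcal P$ of [18, (2.4)] is obtained by replacing $Z$ with the cyclic shift $S=Z+e_1e_N^{\mathsf T}$, and $\hat I,\check I$ with $I$.

Put $\mathcal X=\mathcal M\mathcal P^{-1}$. As in [18], we use right-preconditioned GMRES without restarts and with zero initial guess. For a real right-hand side $r$, its $k$th residual norm in exact arithmetic is
$$\min\{\|q(\mathcal X)r\|:\ q\text{ a real polynomial},\ \deg q\le k,\ q(0)=1\}.$$
For $\mathrm{tol}\in(0,1)$, let $\mathrm{It}$ be the least $k$ for which this minimum is at most $\mathrm{tol}\,\|r\|$ for every $r$. Every $r$ arises from zero initial values and suitable grid values of $f$ and $y_d$.

### 2.1. The eigenvalues in closed form

Fix an orthonormal eigenbasis of $-\Delta_h$, and call its members *modes*. For a mode with eigenvalue $\lambda$, set
$$g=1+\frac{\tau^2\lambda}2,\qquad\theta=\arccos\frac1g,\qquad\epsilon=\frac{\tau^2}{g\sqrt\gamma},$$
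$$L=I-2\cos\theta\,Z+Z^2,\qquad K=I-2\cos\theta\,S+S^2.$$
The corresponding block of $\mathcal M$ is $g\left[\begin{smallmatrix}L&-\epsilon\hat I\\ \epsilon\check I&L^{\mathsf T}\end{smallmatrix}\right]$.

Following the symmetrization idea of [15], let $J$ be the reversal matrix. Identify an unknown $(y,p)$ with $y+\mathrm iJp$, and a right-hand side $(r_1,r_2)$ with $Jr_1+\mathrm ir_2$. Both maps are real-linear isometries. Since $L^{\mathsf T}=JLJ$ and $J\hat I=\check IJ$, the blocks of $\mathcal M$ and $\mathcal P$ become $gA$ and $gB$, where
$$A=JL+\mathrm i\epsilon\check I,\qquad B=JK+\mathrm i\epsilon I.$$
The matrices $JL$ and $JK$ are real symmetric. Hence $A$ and $B$ are invertible, and $\|B^{-1}\|\le1/\epsilon$. For real $q$, the matrix $q(\mathcal X)$ acts on the mode as $q(X)$, where $X=AB^{-1}$.

Direct subtraction gives
$$B-A=e_Nv^{\mathsf T}+ve_N^{\mathsf T},\qquad v=e_{N-1}+\left(\tfrac{\mathrm i\epsilon}4-\cos\theta\right)e_N.\tag{2.1}$$
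Thus $I-X$ maps into $\mathcal V=\operatorname{span}\{e_{N-1},e_N\}$. In the basis $(e_N,v)$, its restriction to $\mathcal V$ is
$$\begin{bmatrix}e_N^{\mathsf T}B^{-1}v&v^{\mathsf T}B^{-1}v\\ \xi&e_N^{\mathsf T}B^{-1}v\end{bmatrix},\qquad\xi=e_N^{\mathsf T}B^{-1}e_N.\tag{2.2}$$

To evaluate the entries, write $JK=RH$ with $R=JS$ and $H=S+S^{\mathsf T}-2\cos\theta\,I$. The symmetric matrix $R$ maps $e_k$ to $e_{N-k}$, with indices modulo $N$, and commutes with $H$. Therefore $B$ equals $\pm H+\mathrm i\epsilon I$ on the eigenspace of $R$ for $\pm1$. The vector $e_N$ lies in the eigenspace for $+1$, and $o=(e_{N-1}-e_1)/2$ lies in that for $-1$. Moreover,
$$v=\tfrac12Be_N-\tfrac{\mathrm i\epsilon}4e_N+o.$$

Put $\zeta=\cos\theta+\mathrm i\epsilon/2$ and $x_k=\cos(2\pi k/N)$. Diagonalizing $H$ by the Fourier matrix gives
$$\bar\xi=\frac1{2N}\sum_{k=1}^N\frac1{x_k-\zeta},\qquad o^{\mathsf T}B^{-1}o=\frac1{2N}\sum_{k=1}^N\frac{1-x_k^2}{\zeta-x_k}=\frac\zeta2-(1-\zeta^2)\bar\xi.$$
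With $w=\mathrm i\epsilon\xi/4$, it follows that
$$e_N^{\mathsf T}B^{-1}v=\tfrac12-w,\qquad v^{\mathsf T}B^{-1}v=\tfrac{\mathrm i\epsilon}4-\tfrac{\epsilon^2}{16}\xi-(1-\zeta^2)\bar\xi.$$
The product of the off-diagonal entries of (2.2) is therefore $w+w^2-(1-\zeta^2)|\xi|^2$.

Finally, write
$$\zeta=\cos\psi,\qquad\psi=\alpha-\mathrm i\beta,\qquad0<\alpha<\pi/2,\quad\beta>0.$$
Logarithmic differentiation of $\prod_k(\zeta-x_k)=2^{1-N}(\cos N\psi-1)$ gives $\bar\xi=\cot(N\psi/2)/(2\sin\psi)$. Define
$$\rho=\tfrac12\left|\cot\tfrac{N\psi}2\right|,\qquad\nu=-\arg\sin\psi.$$
Then $(1-\zeta^2)|\xi|^2=\rho^2e^{-2\mathrm i\nu}$. We collect the outcome as follows.

**Theorem 2.1.** *Each mode contributes to $\mathcal X$ the eigenvalue $1$, repeated $2N-4$ times, together with*
$$\mu_\pm=\tfrac12+w\pm\sqrt{w+w^2-\rho^2e^{-2\mathrm i\nu}}\tag{2.3}$$
*and their conjugates. If the right-hand side involves only $m$ modes, GMRES terminates within $4m+1$ steps.*

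*Proof.* The eigenvalues were computed above. The real polynomial
$$\prod_\pm(1-z/\mu_\pm)(1-z/\bar\mu_\pm)\tag{2.4}$$
annihilates $X|_{\mathcal V}$, and $I-X$ maps into $\mathcal V$. So the product of $1-z$ and the $m$ polynomials (2.4) annihilates the right-hand side. ∎

Termination arguments based on low rank appear for uncontrolled problems in [7, 14].

### 2.2. Location of the eigenvalues

We call a mode *weakly damped* if $\sin\theta\ge\max\{N^{-1/2},N\epsilon\}$.

**Theorem 2.2.** *Let $\gamma>0$ and $T^2\lambda\ge32$. With a suitable choice of the square root in (2.3),*
$$\frac1{24}\le\Re\mu_\pm\le\frac32,\qquad\left|\mu_\pm-\left(\tfrac12\pm\mathrm i\rho\right)\right|\le2,\qquad\rho\le\frac12+\frac{2g\sqrt\gamma}{T\tau}.$$
*For a weakly damped mode, $|\mu_\pm-(\frac12\pm\mathrm i\rho)|\le6N^{-1/2}$.*

*Proof.* We have $\cos\theta=\cos\alpha\cosh\beta$ and $\epsilon=2\sin\alpha\sinh\beta$. Since $\cos\beta\cosh\beta\le1$ on $[0,\pi/2]$, the first identity implies
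$$\theta\le\alpha\le\theta+\beta.\tag{2.5}$$
Also,
$$4\rho^2=\frac{\cosh N\beta+\cos N\alpha}{\cosh N\beta-\cos N\alpha}\le\coth^2\frac{N\beta}2\le1+\frac4{N^2\sinh^2\beta}.\tag{2.6}$$
As $\sinh\beta\ge\epsilon/2$, this gives the bound on $\rho$.

The number $\sin\psi$ lies in the fourth quadrant, and its square $1-\zeta^2$ has positive real part. Thus $0<\nu<\pi/4$. From $|\sin\psi|\ge\sin\alpha$ we get
$$\sin\nu\le\cot\alpha\sinh\beta,\qquad|w|\le\tfrac12\rho\sinh\beta.\tag{2.7}$$
Since $\tan^2\alpha\ge g^2-1\ge\tau^2\lambda$, (2.6) and (2.7) yield
$$\rho^2\sin^2\nu\le\frac18+\frac1{T^2\lambda}\le\frac5{32}.$$

The number $4w$ is an average of points $\mathrm i\epsilon/(t+\mathrm i\epsilon)$ with $t$ real. These lie on the circle with diameter $[0,1]$. So $x=\Re w$ satisfies $0\le x\le\frac14$ and $|w|\le\frac12\sqrt x\le x+\frac1{16}$.

The function $u\mapsto(\Re\sqrt u)^2=(|u|+\Re u)/2$ is subadditive. The squared real part of the root in (2.3) is therefore at most
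$$\left(x+\tfrac1{32}\right)+x^2+\tfrac5{32}=\left(x+\tfrac12\right)^2-\tfrac1{16}\le\left(x+\tfrac12-\tfrac1{24}\right)^2.$$
This proves the bounds on $\Re\mu_\pm$.

One value of the root lies within $|w+w^2|^{1/2}$ of $\mathrm i\rho e^{-\mathrm i\nu}$. For that value,
$$\left|\mu_\pm-\left(\tfrac12\pm\mathrm i\rho\right)\right|\le2|w|^{1/2}+2\rho\sin\nu\le2.$$
For a weakly damped mode, $\sinh\beta\le1/(2N)$, so $\rho\sinh\beta\le2/N$ by (2.6). Then (2.7) gives $|w|\le1/N$ and $\rho\sin\nu\le2N^{-1/2}$. ∎

Thus a mode produces large eigenvalues when $N\alpha$ is close to $2\pi\mathbb Z$ and $N\beta$ is small. Such a mode resonates with the periodicity that $\mathcal P$ imposes in time.

*Remark 2.3.* The modified preconditioner in [18, section 3.2] retains $\hat I$ and $\check I$. It corresponds to $\hat B=B-\frac{\mathrm i\epsilon}2e_Ne_N^{\mathsf T}$. The matrix $A\hat B^{-1}$ has at most two eigenvalues different from one, and its determinant is $(\frac14+\rho^2e^{-2\mathrm i\nu})/(1-2w)$. Since $\cos2\nu>0$ and $|1-2w|\le1$, its spectral radius is at least $\rho$.

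## 3. Convergence analysis of preconditioned GMRES

Throughout this section we assume $T^2\lambda\ge32$ for every mode.

### 3.1. Step I: An upper bound

We remove the largest eigenvalues and treat the others by a Chebyshev polynomial. This division into a cluster and outliers follows [2]; see [13] for its use in Helmholtz problems.

**Theorem 3.1.** *Let $m(Y)$ be the number of modes with $\rho>Y$, and let $\Gamma=2+3g_{\max}\sqrt\gamma/\tau^2$. For every $Y\ge20$,*
$$\mathrm{It}\le C\left(m(Y)+Y\log\frac\Gamma{\mathrm{tol}}\right).$$

*Proof.* Let $\mathcal R=\{z:\frac1{48}\le\Re z\le2,\ |\Im z|\le Y+3\}$. Let $q_1$ be the product of the polynomials (2.4) over the modes with $\rho>Y$.

A zero $\mu$ of $q_1$ has $b=|\Im\mu|\ge Y-2$. For $z\in\mathcal R$ write $z-\Re\mu=s+\mathrm it$. Then $|s|\le2$ and $t^2+2s^2\le2b^2$, so
$$|(z-\mu)(z-\bar\mu)|^2=(b^2+s^2)^2-t^2(2b^2-2s^2-t^2)\le(b^2+4)^2.$$
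Each conjugate pair thus contributes a factor at most $1+5/Y^2$. Hence $|q_1|\le\exp(10m(Y)/Y^2)$ on $\mathcal R$.

The rectangle $\mathcal R$ lies in the ellipse with center $x_0=97/96$, horizontal semiaxis $1$, and vertical semiaxis $10Y$. Let $T_k$ be the Chebyshev polynomial of even degree $k$. Let $q_2$ be $T_k\big((z-x_0)/(\mathrm i\sqrt{100Y^2-1})\big)$, normalized so that $q_2(0)=1$. It is a real polynomial, and on the ellipse
$$|q_2|\le2\left(\frac{10Y+1}{10Y+x_0}\right)^k\le2e^{-ck/Y}.$$

Take $q=(1-z)q_1q_2$. It annihilates the modes with $\rho>Y$. For any other mode, (2.1) gives $\|I-X\|\le\Gamma$. Hence the off-diagonal entry of a Schur form of $X|_{\mathcal V}$ has modulus at most $\Gamma$. The segment joining $\mu_+$ and $\mu_-$ lies in $\mathcal R$, at distance at least $1/48$ from its boundary. Bounding the divided difference of $q_1q_2$ by Cauchy's estimate, we obtain
$$\|q(X)\|\le\Gamma(1+48\Gamma)\max_{\mathcal R}|q_1q_2|.$$
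This is at most $\mathrm{tol}$ for some even $k\le C\big(Y\log(\Gamma/\mathrm{tol})+m(Y)/Y\big)$. Finally, $\deg q=1+4m(Y)+k$. ∎

### 3.2. Step II: A sampling inequality with missing points

For the lower bound we must recover $q(0)$ from values of $q$ at irregularly placed eigenvalues. The next lemma adapts two classical ideas: sampling of functions of exponential type [3], and restricted-range inequalities for weighted polynomials [16].

**Lemma 3.2.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $n\ge1$, and let $\mathcal E\subset\{1,\dots,n\}$ satisfy*
$$\sum_{l\in\mathcal E}l^{-3/2}\le c_0n^{-1/2}.\tag{3.1}$$
*Let $f$ be a complex polynomial of degree at most $c_0n$. Suppose that, for each $l\in\{1,\dots,n\}\setminus\mathcal E$, both discs $|z\pm l|\le1$ contain a point where $|f|\le1$. Then $|f(\mathrm is)|\le2e^{|s|/20}$ for all real $s$.*

*Proof.* Let $Q_0(x)=\log(1+|x|^{3/2})$. This function is Lipschitz. Uniformly in $x$, the second difference $Q_0(x+t)+Q_0(x-t)-2Q_0(x)$ is at most $Ct^{3/2}$ for $0<t\le1$, and at most $C\log(2+t)$ for $t\ge1$. Its Poisson extension to either half-plane is
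$$\widetilde Q_0(x+\mathrm iy)=Q_0(x)+\frac{|y|}\pi\int_0^\infty\frac{Q_0(x+t)+Q_0(x-t)-2Q_0(x)}{t^2+y^2}\,dt.$$
Hence there is $C_0$ such that $\widetilde Q_0(z)\le Q_0(x)+C_0|z-x|$ for all real $x$ and complex $z$. Put
$$Q(x)=\frac n{20C_0}Q_0(x/n),\qquad\Pi(z)=\prod_{l\in\mathcal E}\left(1-\frac{z^2}{l^2}\right),\qquad F=f\Pi.$$
By (3.1), $|\mathcal E|\le c_0n$, so $\deg F\le3c_0n$. Let $M$ be the maximum of $|F|e^{-Q}$ on $[-n,n]$, attained at $x_0$. We may assume $M>0$.

For real $|x|\ge n$, Chebyshev's growth bound relative to $[-n/2,n/2]$ gives
$$|F(x)|\le(4|x|/n)^{3c_0n}Me^{Q(n/2)}\le Me^{Q(x)}.$$
The last inequality holds for small $c_0$, because $Q_0(t)-Q_0(1/2)\ge c\log4t$ for $t\ge1$. Thus $|F|\le Me^Q$ on $\mathbb R$. Since $\log|F|$ is bounded above by its Poisson integral,
$$|F(z)|\le M\exp\big(Q(x)+|z-x|/20\big)\qquad(x\in\mathbb R,\ z\in\mathbb C).\tag{3.2}$$

In particular, $|F|\le e|F(x_0)|$ on the disc $|z-x_0|\le20$. The Schwarz lemma, applied to $F-F(x_0)$, then gives
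$$|F(z)|\ge0.6\,Me^{Q(x_0)}\qquad(|z-x_0|\le2).\tag{3.3}$$
Choose $l\in\{1,\dots,n\}$ within distance $1$ of $|x_0|$. By (3.3), $l\notin\mathcal E$. So there is a point $z$ with $|z-x_0|\le2$ and $|f(z)|\le1$.

We have $\log(1+t^2)\le\frac43t^{3/2}$ for $t\ge0$, and $Q(x_0)\ge c|x_0|^{3/2}n^{-1/2}$. Hence, for small $c_0$,
$$\log|\Pi(z)|\le\tfrac43c_0(|x_0|+2)^{3/2}n^{-1/2}\le Q(x_0)+\log1.2.$$
Comparison with (3.3) shows that $M\le2$. Since $|\Pi(\mathrm is)|\ge1$, the claim follows from (3.2) with $x=0$. ∎

### 3.3. Step III: A right-hand side that stagnates

The next lemma exploits the nonnormality of $X$.

**Lemma 3.3.** *Let $N>144$. For each weakly damped mode there are a unit vector $r\in\mathbb C^N$ and a number $t\ge cN$ such that, for every polynomial $q$,*
$$\|q(X)r\|^2=|q(1)|^2+t\,|q(\mu_+)-q(1)|^2.$$

*Proof.* Let $x\in\mathcal V$ be a unit eigenvector for $\mu_+$, and put $u=-L^{-1}Jx$. The vector $Jx$ is supported on its first two entries. The first two columns of $L^{-1}$ have entries $\sin k\theta/\sin\theta$ and $\sin((k-1)\theta)/\sin\theta$. Therefore
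$$|u_k|\le2/\sin\theta,\qquad|u_k-u_{k-2}|\le4.$$

Sample a smooth cutoff to obtain $\chi_k\in[0,1]$ with $\chi_1=\chi_2=1$ and $\chi_{N-1}=\chi_N=0$, whose first and second differences are $O(N^{-1})$ and $O(N^{-2})$. Put $z_k=\chi_ku_k$. The first two entries of $Jx+Lz$ vanish. For $k\ge3$, its $k$th entry is
$$(\chi_k-\chi_{k-1})(u_k-u_{k-2})+(\chi_k-2\chi_{k-1}+\chi_{k-2})u_{k-2}=O(N^{-1}).$$
Weak damping also gives $\epsilon|z_k|\le2/N$. Hence
$$r'=x+Az=J(Jx+Lz)+\mathrm i\epsilon z$$
is orthogonal to $\mathcal V$ and has norm $O(N^{-1/2})$.

By (2.1), $Az=Bz$, so $X$ fixes $Az$. Since $\mu_+\ne1$ by Theorem 2.2, we have $r'\ne0$. Moreover,
$$q(X)r'=q(1)r'+(q(\mu_+)-q(1))x,$$
and the two terms are orthogonal. Take $r=r'/\|r'\|$ and $t=\|r'\|^{-2}$. ∎

From now on, $D=1/\log N$. Let $\mathcal E_n$ be the set of $l\in\{1,\dots,n\}$ for which no weakly damped mode satisfies $|\rho-lD|\le D/2$.

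**Theorem 3.4.** *Let $N$ exceed a suitable absolute constant, and suppose that $\mathcal E_n$ satisfies (3.1). Then there is a real unit vector $r$, composed of weakly damped modes, such that*
$$\|q(\mathcal X)r\|\ge1-N^{-1/2}$$
*for every real polynomial $q$ with $q(0)=1$ and $\deg q\le c_0n$. In particular, $\mathrm{It}>c_0n$ if $\mathrm{tol}<1-N^{-1/2}$.*

*Proof.* Index the weakly damped modes by $j$, and write $\mu_j$ for their eigenvalues $\mu_+$. Let $q$ be any real polynomial of degree at most $c_0n$, and put $f(z)=q(\frac12+\mathrm iDz)$.

For large $N$ we have $6N^{-1/2}\le D/2$. By Theorem 2.2, the numbers $\mu_j$ and $\bar\mu_j$ then supply the sample points required in Lemma 3.2. Since $q(0)=f(\mathrm i/(2D))$, scaling gives
$$|q(0)|\le\Lambda\max_j|q(\mu_j)|,\qquad\Lambda=2N^{1/40}.$$
By the Hahn–Banach theorem there are complex numbers $\omega_j$ with $\sum|\omega_j|\le\Lambda$ and $q(0)=\Re\sum\omega_jq(\mu_j)$ for all such $q$. With $\pi_j=|\omega_j|/\sum_i|\omega_i|$, the Cauchy–Schwarz inequality gives
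$$|q(0)|^2\le\Lambda^2\sum_j\pi_j|q(\mu_j)|^2.\tag{3.4}$$

Let the component of $r$ in mode $j$ be $\sqrt{\pi_j}$ times the vector from Lemma 3.3. If $q(0)=1$, applying (3.4) to $q-q(1)$ yields
$$\|q(\mathcal X)r\|^2\ge q(1)^2+\frac{cN}{\Lambda^2}(1-q(1))^2\ge\left(1+\frac{\Lambda^2}{cN}\right)^{-1}.$$
Since $\Lambda^2/N=4N^{-19/20}$, the claim follows. ∎

## 4. Application to the finite difference Laplacian

Let $T=2$, $0<\gamma\le1$, $d\le3$, and
$$\Omega=\prod_{i=1}^d(0,a_i^{-1/2}),\qquad a\in[1,2]^d.$$
We use central differences with $N-1$ interior points per direction. The choice $a=(1,\dots,1)$ gives the meshes of [18]. The modes are indexed by $j\in\{1,\dots,N-1\}^d$, and
$$g_j=1+\sum_{i=1}^da_is_{j_i},\qquad s_k=8\sin^2\frac{k\pi}{2N}.$$
The assumption $T^2\lambda\ge32$ holds, and $g_{\max}\le49$. By Theorem 2.2 we may take $Y=C(1+\sqrt\gamma N)$ with $m(Y)=0$ in Theorem 3.1. Thus, for every box,
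$$\mathrm{It}\le C(1+\sqrt\gamma N)\log(N/\mathrm{tol}).\tag{4.1}$$

For the lower bounds we need to know how $\rho$ depends on $g$. Put $\delta=1/(\sqrt\gamma N)$, assume $\delta\le1$, and let $N$ be large. Regard $g\in[2,30]$ as a continuous variable. The definition of $\psi$ gives
$$\tanh\beta=\frac{2\delta}N\cot\alpha,\qquad g^2=\sec^2\alpha-\frac{4\delta^2}{N^2}\csc^2\alpha.$$
Hence $\alpha(g)=\arccos(1/g)+O(N^{-2})$ in $C^2[2,30]$. The function $E(\alpha)=1/\cosh N\beta$ satisfies
$$0\le1-E\le C\delta^2,\qquad|E'|\le C\delta^2.$$
By (2.6),
$$\rho=\tfrac12\cot\tfrac\Phi2,\qquad\text{where}\quad\cos\Phi=E\cos N\alpha,\quad0<\Phi<\pi.\tag{4.2}$$
A *period* is an interval of values of $g$ on which $N\alpha=2\pi m+\phi$ for a fixed integer $m$, with $\phi$ running through $[0,2\pi]$. Periods have length $\asymp1/N$.

Now assume
$$N^{-2}\log^3N\le\gamma\le1.\tag{4.3}$$
Then $\delta\le D^{3/2}$. Since $N\epsilon=4\delta/g$, all modes with $g\in[2,30]$ are weakly damped.

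Let $n$ satisfy $nD\delta\le c_1$, where $c_1>0$ is small and is fixed before $N$ is taken large. For $l\le n$, let $I_l$ be the interval of values of $\Phi$ with $|\rho-lD|<D/2$. Its length $b_l$ satisfies
$$b_l\asymp\frac D{1+l^2D^2}.$$
On $I_l$ we have
$$\sin\Phi=\frac{4\rho}{1+4\rho^2}\ge\min\left\{D,\frac1{4nD}\right\}\ge\frac\delta{4c_1}.$$
As $\phi$ runs from $0$ to $\pi$, the angle $\Phi$ runs from $O(\delta)$ to $\pi-O(\delta)$. It therefore crosses $I_l$ if $c_1$ is small. While $\Phi\in I_l$, differentiating (4.2) and using $E\sin\phi\le\sin\Phi$ gives $|d\Phi/d\phi|\le2$.

In each period contained in $[2,30]$ we can thus select an interval of values $\phi\in[0,\pi]$, of length exactly $b_l/2$, on which $\Phi\in I_l$. Let $U_l$ be the union of the corresponding intervals of values of $g$. The sets $U_l$ are disjoint, and
$$g_j\in U_l\ \text{for some }j\quad\Longrightarrow\quad l\notin\mathcal E_n.\tag{4.4}$$

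### 4.1. The unit square, cube, and interval

**Theorem 4.1.** *Let $d\in\{2,3\}$ and $a=(1,\dots,1)$. Fix $\mathrm{tol}\in(0,1)$, and let $N$ be sufficiently large. For every $\gamma\in(0,1]$, the spectral radius of $\mathcal X$ is $\asymp1+\sqrt\gamma N$. Under (4.3),*
$$\mathrm{It}\ge c\min\{\sqrt\gamma N\log N,\ \sqrt{N\log N}\}.$$

*Proof.* The upper bound on the spectral radius follows from Theorem 2.2. Since $1$ is an eigenvalue, the lower bound needs proof only for small $\delta$.

Consider the modes $(k,N-k+100)$ with $101\le k\le N/2$, with third index $1$ if $d=3$. For them,
$$g=9+8\sin\frac{50\pi}N\sin\frac{(k-50)\pi}N+(d-2)s_1.$$
These values traverse an interval of length $(400\pi+o(1))/N$ in steps $O(N^{-2})$. Since $\alpha'(9)>1/81$ for large $N$, the phase $N\alpha$ advances by more than $4\pi$ in steps $O(1/N)$. It therefore traverses a whole period.

One of these modes has $\phi=O(1/N)=O(\delta)$. By (4.2), it has $\Phi=O(\delta)$ and $\rho\ge c/\delta$. Theorem 2.2 now gives the lower bound on the spectral radius.

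Under (4.3), take $n=\lfloor c_1\min\{\sqrt\gamma N\log N,\sqrt{N\log N}\}\rfloor$. Then $nD\delta\le c_1$, and $b_l\ge c/(c_1^2N)$ for all $l\le n$. For small $c_1$, the length $b_l/2$ exceeds the phase step. So $\mathcal E_n$ is empty by (4.4), and Theorem 3.4 applies. ∎

This lower bound matches (4.1) for $N^{-2}\log^3N\le\gamma\le1/(N\log N)$. By Remark 2.3, the lower bound on the spectral radius also holds for the modified preconditioner of [18].

In one dimension we use the fact that $T=2$ is a period of the continuous wave equation on $(0,1)$. Numerical dispersion moves the discrete modes out of resonance only slowly.

**Theorem 4.2.** *Let $d=1$ and $a=1$. Fix $\gamma\in(0,1]$ and $\mathrm{tol}\in(0,1)$. There is $c=c(\gamma)>0$ such that $\mathrm{It}\ge cN^{1/2}(\log N)^{1/4}$ for all sufficiently large $N$.*

*Proof.* Constants in this proof may depend on $\gamma$. Regard $j$ as a real variable, and put $x=j\pi/N$. From $\cos\theta=1/(5-4\cos x)$ we obtain, for small $x$, the convergent expansion $\theta=2x-\frac74x^3+O(x^5)$. Hence $\varphi(j)=2\pi j-N\theta$ satisfies
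$$\varphi(j)=\left(\tfrac{7\pi^3}4+o(1)\right)\frac{j^3}{N^2},\qquad\varphi'(j)\asymp\frac{j^2}{N^2}\qquad(1\le j\le N^{2/3}).$$

Let $j_0=\lceil C_1N^{1/2}(\log N)^{1/4}\rceil$ with $C_1\ge1$. Let $j_*\le N^{2/3}$ be the first integer with $\varphi(j_*)\ge\pi$. For large $N$, the modes $j_0\le j\le j_*$ are weakly damped.

On this range, (2.5) gives $|\psi-\theta|\le2\beta\le\epsilon/\sin\theta=O(1/(Nj))$. Differentiating $\cos\psi=(1+2\mathrm i\delta/N)\cos\theta$ then gives $d\psi/d\theta=1+O(j^{-2})$. So $\Psi(j)=N\psi-2\pi j$ satisfies
$$\Psi=-\varphi+O(j^{-1})=-(1+o(1))\varphi,\qquad\Psi'=-\varphi'+O(j^{-2})=O(j^2/N^2).$$
At integers, $\rho_j=\frac12|\cot(\Psi(j)/2)|$. Differentiating the cotangent, we find
$$|\rho_{j+1}-\rho_j|\le CN^2/j^4\le D\qquad(j_0\le j<j_*),$$
provided that $C_1$ is large.

Moreover, $\rho_{j_0}\asymp N^2/j_0^3$ and $\rho_{j_*}=O(N^{-2/3})$. Therefore $\mathcal E_n$ is empty for $n=\lfloor\rho_{j_0}/D\rfloor\asymp N^{1/2}(\log N)^{1/4}$, and Theorem 3.4 applies. ∎

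### 4.2. The sharp iteration count for most boxes

To use a positive fraction of all modes, we average over the side lengths. Averaging over shapes is familiar from work on the pair correlation of eigenvalues of flat tori [17].

**Theorem 4.3.** *Let $d\in\{2,3\}$ and $\eta,\mathrm{tol}\in(0,1)$. There are positive constants $c,C,N_0$, depending only on $\eta$ and $\mathrm{tol}$, with the following property. For every $N\ge N_0$ and every $\gamma$ satisfying (4.3), the set of $a\in[1,2]^d$ for which*
$$c\,\mathcal K\le\mathrm{It}\le C\,\mathcal K,\qquad\mathcal K=\min\{\sqrt\gamma N\log N,\ \sqrt{N^d\log N}\},$$
*has measure at least $1-\eta$. The set can be chosen so that, for each of its boxes, some right-hand side has relative residual at least $1-N^{-1/2}$ after $\lfloor c\mathcal K\rfloor$ steps.*

*Proof.* Let $a$ be uniformly distributed on $[1,2]^d$.

**Step I: The upper bound.** Suppose that $\rho>Y\ge20$. By (2.6), both $|\cot(N\alpha/2)|$ and $\coth(N\beta/2)$ exceed $2Y$. Together with (2.5), this gives $\operatorname{dist}(N\theta,2\pi\mathbb Z)\le3/Y$.

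If $j_i$ is the largest index of the mode $j$, then
$$\frac{\partial(N\theta_j)}{\partial a_i}=\frac{Ns_{j_i}}{g_j\sqrt{g_j^2-1}}\asymp j_i\ge1.$$
Varying $a_i$ alone shows that $\Pr(\rho_j>Y)\le C/Y$. By Markov's inequality, $m(Y)\le CN^d/(\eta Y)$ with probability at least $1-\eta/2$. Theorem 3.1 with $Y=\sqrt{N^d/\log N}$, together with (4.1), gives the upper bound.

**Step II: A second-moment estimate.** Take $n=\lfloor c_1\mathcal K\rfloor$, so that $nD\delta\le c_1$. The constants below do not depend on $c_1$ once it is small.

We use only the $\asymp N^d$ modes with $N/4\le j_i\le N/2$ for all $i$. For them, $s_{j_i}\in[1,4]$ and $g_j\in[3,25]$. Let $Z_l$ be the number of these modes with $g_j\in U_l$.

Put $p_l=b_l/(4\pi)$. Since $\alpha'\asymp1$ and $\alpha''=O(1)$, the set $U_l$ fills a fraction $p_l(1+O(1/N))$ of each period. Varying $a_1$ gives
$$\Pr(g_j\in U_l)=p_l(1+O(1/N)).$$

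For two modes $j,j'$, let $\sigma$ be the largest modulus of a $2\times2$ minor of the matrix with rows $(s_{j_i})_i$ and $(s_{j'_i})_i$. With $t=s_{j_1'}/s_{j_1}$ we have
$$|s_{j_i'}-ts_{j_i}|\le\sigma\qquad(1\le i\le d).\tag{4.5}$$
Consecutive values $s_k$ in our range differ by $\asymp1/N$. So, given $j$, $j_1'$, and $R\ge1$, at most $CR^{d-1}$ modes $j'$ have $\sigma\le R/N$. Call a pair *close* if $\sigma\le1/N$. There are $O(N^{d+1})$ close pairs, including those with $j=j'$. Dyadic summation shows that the sum of $1/(N\sigma)$ over all other pairs is $O(N^{2d-1}\log N)$.

For a pair that is not close, vary the two coordinates of $a$ that give the largest minor. Then $(g_j,g_{j'})$ is uniform on a parallelogram of area $\sigma$ and bounded perimeter. Cover it by products of two periods. The products that meet its boundary have total area $O(1/N)$, so
$$\Pr(g_j,g_{j'}\in U_l)\le p_l^2\left(1+\frac C{N\sigma}\right).$$
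By (4.4) and Chebyshev's inequality,
$$\Pr(l\in\mathcal E_n)\le\frac{\operatorname{Var}Z_l}{(\mathbb EZ_l)^2}\le\frac{C\log N}N+\frac C{N^{2d}b_l^2}\sum_{\text{close pairs}}\Pr(g_j,g_{j'}\in U_l).\tag{4.6}$$
If $lD<1$, then $b_l\asymp D$. Bounding each term of the sum by $Cb_l$ gives
$$\Pr(l\in\mathcal E_n)\le C(\log N)/N\qquad(lD<1).\tag{4.7}$$

**Step III: Close pairs.** For $y=1,2,4,\dots$ with $y\le nD$, consider the block of indices $l\le n$ with $y\le lD<2y$. Put $W=1/y$ and $b=DW^2$. The block has $O(y/D)$ indices, each with $b_l\asymp b$, and $\delta\le c_1W$.

Fix a close pair, and put $k=|j_1-j_1'|$. Let $\mathcal B$ be the event that $g_j$ and $g_{j'}$ lie in the same $U_l$ for some $l$ in the block. Summing over the block gives $\Pr(\mathcal B)\le CW$. We claim that, for an absolute constant $k_0$,
$$\Pr(\mathcal B)\le Cb\qquad(k\ge k_0).\tag{4.8}$$

Fix all coordinates except $a_1$, and denote differentiation in $a_1$ by a dot. We have
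$$\dot\alpha_j=\frac{s_{j_1}}{g_j-1}\,\kappa(g_j),\qquad\kappa(g)=(g-1)\alpha'(g).$$
Up to $O(N^{-2})$ in $C^1$, the function $\kappa$ equals $g^{-1}\sqrt{(g-1)/(g+1)}$. Hence $-\kappa'\asymp1$ on $[3,25]$.

By (4.5), $g_{j'}-1=t(g_j-1)+O(1/N)$, where $|t-1|\asymp k/N$. The factors multiplying $\kappa$ in $\dot\alpha_j$ and $\dot\alpha_{j'}$ therefore differ by $O(1/N)$. For $k\ge k_0$ it follows that, on all of $1\le a_1\le2$,
$$|\alpha_j-\alpha_{j'}|\le Ck/N,\qquad N|\dot\alpha_j-\dot\alpha_{j'}|\asymp k.\tag{4.9}$$

Write $E_j=E(\alpha_j)$, and put
$$G=E_j\cos N\alpha_j-E_{j'}\cos N\alpha_{j'},\qquad u=\frac{\delta^2k}{NW}.$$
Then $|E_j-E_{j'}|\le CWu$. On $\mathcal B$, the angles $\Phi_j,\Phi_{j'}$ are $\asymp W$, are at most $1$, and differ by $O(b)$. Hence $|G|\le CWb$ there.

Since $1-E\le Cc_1^2W^2$, (4.2) shows that the phases $\phi_j,\phi_{j'}\in[0,\pi]$ are also $\asymp W$ and at most $1$ on $\mathcal B$. The bounds on $G$ and $E_j-E_{j'}$ then give $|\phi_j-\phi_{j'}|\le C(b+u)$. So $\mathcal B$ is contained in the set where
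$$\operatorname{dist}\big(N(\alpha_j-\alpha_{j'}),2\pi\mathbb Z\big)\le C(b+u).$$
By (4.9), this set is a union of $O(k)$ intervals of length $O((b+u)/k)$. This proves (4.8) when $u\le b$.

Suppose that $u>b$, and take one of these intervals that meets $\mathcal B$. Along it, $N\alpha_j$ changes by $O(Nu/k)=O(c_1^2W)$. Thus $\sin N\alpha_j\asymp W$ throughout the interval. Also $|\sin N\alpha_j-\sin N\alpha_{j'}|\le Cu$ there. Using $|E'|\le C\delta^2\le CNu$, we obtain
$$\dot G=-N(\dot\alpha_j-\dot\alpha_{j'})E_j\sin N\alpha_j+O(Nu).$$
The first term has modulus $\asymp kW$, while $Nu\le c_1^2kW$. For small $c_1$ we conclude that $|\dot G|\ge ckW$. The condition $|G|\le CWb$ therefore holds on a part of the interval of length $O(b/k)$. Summing over the $O(k)$ intervals proves (4.8).

**Step IV: Summation.** Only $O(N^d)$ close pairs have $k<k_0$. Since the sets $U_l$ are disjoint, (4.6) and Step III bound the expected number of elements of $\mathcal E_n$ in a block by
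$$C\left(\frac{y\log N}{DN}+\frac{N^dW+N^{d+1}b}{N^{2d}b^2}\right)=\frac{Cy}D\left(\frac{\log N}N+\frac{y^2}{DN^d}+\frac y{N^{d-1}}\right).$$
Multiply by $(y/D)^{-3/2}$, sum over the blocks, and use (4.7). This gives
$$\sqrt n\ \mathbb E\sum_{l\in\mathcal E_n}l^{-3/2}\le C\left(\frac{\sqrt n\log N}N+\frac{n^2D}{N^d}+\frac{nD}{N^{d-1}}\right)\le C\big(o(1)+c_1^2+c_1\big).$$
Here we used $n\le c_1N\log N$, $n^2\le c_1^2N^d\log N$, and $d\ge2$.

Choose $c_1$ small in terms of $\eta$, and then $N$ large. By Markov's inequality, $\mathcal E_n$ satisfies (3.1) with probability at least $1-\eta/2$. Theorem 3.4 and Step I complete the proof. ∎

*Remark 4.4.* Step I also applies for $d=1$. It gives $\mathrm{It}=O(\sqrt{N\log N})$ for all but a prescribed fraction of the interval lengths.

## 5. The numerical examples revisited

We report no new computations. Instead we compare the theory with the tables in [18].

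*Examples 1 and 2 of [18].* All data are multiples of $\sin\pi x$, or of $\sin\pi x_1\sin\pi x_2$. Their grid values form a single mode, so Theorem 2.1 gives termination within five steps for every mesh and every $\gamma$. Indeed, 26 of the 35 counts in Tables 1 and 5 of [18] equal five. The larger counts, which reach 23, cannot occur in exact arithmetic.

This fast convergence is unstable under small changes of the data. Fix $\gamma\le1$ and $\mathrm{tol}\le1/2$, and let $r_0$ be the normalized right-hand side of either example. Let $r$ be the unit vector used in Theorem 4.1 or 4.2. For large $N$ the lowest mode is not weakly damped, so $r_0$ and $r$ involve different modes. For the right-hand side $r_0+2\,\mathrm{tol}\,r$, the relative residual is at least $\sqrt2\,\mathrm{tol}\,(1-N^{-1/2})>\mathrm{tol}$ as long as $r$ stagnates. A perturbation of twice the tolerance thus raises the count from at most five to more than $\sqrt N$.

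*Example 3 of [18].* The inner systems correspond to $\gamma=1$ on the unit interval, and the control constraint brings many modes into the right-hand side. All fifteen average counts in Table 8 of [18], for $N=129,257,513$, lie between $3.2\sqrt N$ and $4.4\sqrt N$. This agrees with the power of $N$ in Theorem 4.2, although that theorem concerns the worst case rather than these particular right-hand sides.

## 6. Conclusions

Periodization in time creates resonances that the coupling between state and adjoint damps only weakly. In the setting of section 4, the preconditioned spectrum on the unit square is uniformly bounded exactly when $\gamma=O(\tau^2)$. For fixed $\gamma$ and most boxes, the worst-case GMRES count has order $N\sqrt{\log N}$ in two dimensions and $N\log N$ in three. Hence no sharper analysis can establish mesh-independent convergence of this preconditioner for all data.

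The bounds are asymptotic, and we have not optimized their constants. For the unit interval, square, and cube with fixed $\gamma$, a gap remains between our lower bounds and (4.1). Closing it appears to require finer counts of lattice points near the discrete dispersion surface.

## References

[1] A. Bouillon, G. Samaey, and K. Meerbergen, *On generalized preconditioners for time-parallel parabolic optimal control*, SIAM J. Sci. Comput., 46 (2024); arXiv:2302.06406.

[2] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[3] R. J. Duffin and A. C. Schaeffer, *A class of nonharmonic Fourier series*, Trans. Amer. Math. Soc., 72 (1952), pp. 341–366.

[4] M. J. Gander, J. Liu, S.-L. Wu, X. Yue, and T. Zhou, *ParaDiag: Parallel-in-time algorithms based on the diagonalization technique*, arXiv:2005.09158, 2021.

[5] A. Goddard and A. Wathen, *A note on parallel preconditioning for all-at-once evolutionary PDEs*, Electron. Trans. Numer. Anal., 51 (2019), pp. 135–150.

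[6] S. Hon, J. Dong, and S. Serra-Capizzano, *A preconditioned MINRES method for optimal control of wave equations and its asymptotic spectral distribution theory*, SIAM J. Matrix Anal. Appl., 44 (2023); arXiv:2307.12850.

[7] S. Hon and S. Serra-Capizzano, *A block Toeplitz preconditioner for all-at-once systems from linear wave equations*, Electron. Trans. Numer. Anal., 58 (2023), pp. 177–195.

[8] B. Li, J. Liu, and M. Xiao, *A fast and stable preconditioned iterative method for optimal control problem of wave equations*, SIAM J. Sci. Comput., 37 (2015), pp. A2508–A2534.

[9] X.-L. Lin, C. Li, and S. Y. Hon, *On the GMRES convergence theory of block α-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs*, arXiv:2612.23872, 2026.

[10] J. Liu and J. W. Pearson, *Parameter-robust preconditioning for the optimal control of the wave equation*, Numer. Algorithms, 83 (2020), pp. 1171–1203.

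[11] J. Liu and S.-L. Wu, *A fast block α-circulant preconditioner for all-at-once systems from wave equations*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1912–1943.

[12] Y. Maday and E. M. Rønquist, *Parallelization in time through tensor-product space–time solvers*, C. R. Math. Acad. Sci. Paris, 346 (2008), pp. 113–118.

[13] P. Marchand, J. Galkowski, A. Spence, and E. A. Spence, *Applying GMRES to the Helmholtz equation with strong trapping: How does the number of iterations depend on the frequency?*, arXiv:2102.05367, 2021.

[14] E. McDonald, J. Pestana, and A. Wathen, *Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations*, SIAM J. Sci. Comput., 40 (2018), pp. A1012–A1033.

[15] J. Pestana and A. J. Wathen, *A preconditioned MINRES method for nonsymmetric Toeplitz matrices*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 273–288.

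[16] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[17] P. Sarnak, *Values at integers of binary quadratic forms*, in Harmonic Analysis and Number Theory, CMS Conf. Proc. 21, AMS, Providence, RI, 1997, pp. 181–203.

[18] S.-L. Wu and J. Liu, *A parallel-in-time block-circulant preconditioner for optimal control of wave equations*, SIAM J. Sci. Comput., 42 (2020), pp. A1510–A1540.
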